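# The Exact Bayes Filter of the Standard Dual-IMU Model Is Inconsistent under Coplanar Motion at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overconfidence of inertial estimators along unobservable directions is usually blamed on linearization. We show that, in the relative localization of two agents with biased IMUs, it also occurs in the exact nonlinear Bayes filter. We use the standard discrete-time model, which treats the IMU readings as known inputs. The noise is Gaussian, isotropic, small and correctly tuned, and the filter confines the biases to a bounded set. Among hypotheses that reproduce the noise-free data, the posterior favors those whose measurements are least sensitive to IMU noise. Consider any bounded motion of both IMUs in one horizontal plane, with constant biases and a prior that has a positive continuous density near the truth. Then a fixed neighborhood of the true biases loses its posterior probability exponentially fast. If the planar motion is rich and the prior allows it, the posterior settles near the hypothesis that both agents are in free fall. With random-walk biases, time-averaged versions of both statements hold on a long finite horizon, even from an exactly known initial state. For two nearby agents at rest, with constant biases and position measurements only, the collapse to free fall survives small motions that make the whole state observable. At rest, under a symmetric prior, it also destroys the estimate of relative roll and pitch.

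## I. Introduction

A headset inside a car, or one robot following another, needs its pose relative to a moving frame. The Dual-IMU system of Lai, Guo and Wu [1] estimates this pose from one IMU on each agent and a relative measurement, with all four biases unknown. Their analysis shows that the system is locally weakly observable under general motion, and lists directions that become unobservable under special motions. In their simulations, the error of an extended Kalman filter (EKF) along such directions sometimes leaves its 3σ bound.

The purpose of such an analysis is to predict when an estimator can be trusted. It is natural to expect that an ideal filter learns nothing along an unobservable direction, so that any false confidence comes from approximation. Remedies that choose better linearization points or better coordinates are built on this view.

We show that the expectation fails for the Dual-IMU system. We fix a motion, add noise to its sensor signals, and compute the posterior of the standard filtering model with no approximation. This posterior is pushed systematically along the composite accelerometer bias found in [1].

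The mechanism is simple. The gyroscope readings jitter, and the model takes the jitter as evidence of real tilting. Tilting under gravity would move the relative position, but no such movement is seen. The hypothesis that best accounts for this is that the agents feel no gravity. Two IMUs cannot refute it, because a common vertical bias cancels from their relative dynamics.

Our results assume small isotropic noise, bounded motion and a bounded set of admissible biases. The main contributions are:

- We prove a selection principle for the exact filter under any such motion. It compares hypotheses by the log-determinant of their Kalman innovation covariances (Theorem 1).
- We prove that the exact filter is inconsistent under every motion of both IMUs in one horizontal plane, for priors with a positive continuous density near the truth. For rich motions, it collapses to free fall whenever that hypothesis is allowed. Both results cover constant biases and, in time average, random-walk biases (Theorem 2).
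- For nearby agents at rest, with constant biases and position measurements only, we show that the collapse persists under small observable motions. At rest and under a symmetric prior, the relative orientation is lost as well (Theorem 3).

## II. Related Work

Martinelli [2] studied the observability of two biased IMUs with camera measurements. Lai et al. [1] treated relative pose measurements and special motions. Melis et al. [3] recently gave uniform observability conditions for Dual-IMU estimation. For a single IMU, Wu et al. [4] analyzed special motions, and Hernandez et al. [5] analyzed unknown bias drift. These works determine which states the data can distinguish. Our question is how the exact posterior divides its mass among states that the data cannot distinguish.

Julier and Uhlmann [6] exhibited the inconsistency of the EKF in mapping. Huang et al. [7] and Hesch et al. [8] traced inconsistency to Jacobians with the wrong null space, and Barrau and Bonnabel [9] addressed it by invariant filtering. The effect proved here involves no linearization by the filter. Burnett et al. [10] pointed out that using the IMU as an input conflates measurement noise with process noise. In their linear one-dimensional study, the tuned input model was nevertheless consistent.

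The closest earlier results concern regression with noisy regressors. Since Neyman and Scott [11], it has been known that a growing number of nuisance parameters can cause inconsistency. A flat prior on the true regressors attenuates the fitted slope; see Erickson [12] and Bartlett and Desmond [13]. Linden et al. [14] observed parameter bias from input noise in an EKF. Our effect is a nonlinear dynamic form of this attenuation. It also resembles the selection of ground states by fluctuations in statistical physics [15].

Berk [16] showed that a misspecified posterior concentrates on the best-fitting parameters, and Douc and Moulines [17] studied maximum likelihood in misspecified hidden Markov models. We follow the same broad strategy of bounding a likelihood above and below. Here, however, the motion need not be stationary, no filter stability is assumed, and the preferred hypothesis has to be identified.

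## III. Dual-IMU State Estimation

### A. System State and Dynamic Model

The sampling period is the unit of time. Let $p_k$, $v_k$ and $C_k\in SO(3)$ be the position, inertial velocity difference and orientation of the target (agent 2) in the frame of the reference (agent 1). Let $u_k=(\omega_{1,k},\omega_{2,k},a_{1,k},a_{2,k})$ collect the angular rates and specific forces. With $Q_{i,k}=\exp[\omega_{i,k}]_\times$, strapdown integration of the model of [1] gives

$$
\begin{aligned}
p_{k+1}&=Q_{1,k}^T(p_k+v_k),\\
v_{k+1}&=Q_{1,k}^T(v_k+C_ka_{2,k}-a_{1,k}),\\
C_{k+1}&=Q_{1,k}^TC_kQ_{2,k}.
\end{aligned}\tag{1}
$$

A *motion* is a deterministic solution of (1) with $p_k,v_k,a_{i,k}$ bounded and $|\omega_{i,k}|\le1$.

### B. Measurement Model

The IMU readings, the biases $b=(b_{g1},b_{g2},b_{a1},b_{a2})$ and the relative measurements satisfy

$$
\bar u_k=u_k+b_k+\eta Sn_k,\qquad b_{k+1}=b_k+\eta Ww_k,\qquad y_k=h(p_k,C_k)+\eta m_k. \tag{2}
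$$

The vectors $n_k,w_k,m_k$ are independent standard Gaussians, and $\eta>0$ is the overall noise level. The matrix $S$ is block diagonal, with four positive multiples of $I_3$. The matrix $W$ is either zero or of the same form.

For the position measurement **dp**, we take $h=p/\sigma_p$. For **dp** together with the orientation measurement **dq**, we take $h=(p/\sigma_p,C/\sigma_q)$, so the orientation noise is added to the matrix entries. Let $q\in\{3,12\}$ be the dimension of $y_k$.

### C. The Exact Filter

The standard filtering model treats $\bar u_k$ as known. A hypothesis $(p',v',C',b')$ is drawn from a prior and propagated by (1) with

$$
u'_k=\bar u_k-b'_k-\eta Sn'_k,\qquad b'_{k+1}=b'_k+\eta Ww'_k,
$$

where $n'_k,w'_k$ are standard Gaussian and independent of the readings. This is the model that an EKF linearizes and a particle filter samples. It amounts to a flat prior on the true inputs.

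Let $\mathcal B$ be a compact convex set of admissible biases, with gyroscope components of norm at most $1/2$ and with $b_0$ in its interior. The prior does not depend on $\eta$ and is supported on $b'\in\mathcal B$. The *exact filter* $\pi_k$ is the law of the hypothesis at time $k$, given $y_1,\dots,y_k$ and given that $b'$ has remained in $\mathcal B$.

We analyze it in the coordinates $x=(p',v',C',\tilde b)$, where $\tilde b=b-b'$ is the bias error. Put $\xi_k=(n_k,w_k)$ and $d_k=(d_k^n,d_k^w)=\xi_k-(n'_k,w'_k)$. Then

$$
u'_k=u_k+\tilde b_k+\eta Sd^n_k,\qquad \tilde b_{k+1}=\tilde b_k+\eta Wd^w_k. \tag{3}
$$

Let $H_k(x)=h(p',C')-h(p_k,C_k)$, and let $\varphi$ denote the standard Gaussian density in any dimension. We have $\pi_k=Z_k/Z_k(1)$, where

$$
Z_k(f)=\int f(x_k)\prod_{j=1}^{k}\Big[\varphi(\xi_{j-1}-d_{j-1})\,\varphi\big(m_j-H_j(x_j)/\eta\big)\,\mathbf 1\{b_j-\tilde b_j\in\mathcal B\}\Big]\,\mathrm dd\;\pi_0(\mathrm dx_0). \tag{4}
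$$

We consider two settings.

- **(C) Constant biases.** Here $W=0$. A set of bias errors is *rejected* if there are $c,\eta_0>0$ such that, for each $\eta<\eta_0$, almost surely its $\pi_T$-probability is at most $\exp(-cT)$ for all large $T$.
- **(R) Random-walk biases.** Here $W\ne0$. The prior is the point mass at the true state, or has a positive continuous density near it. We fix $1<\lambda<2$, put $T=\lfloor\eta^{-\lambda}\rfloor$, and study the time average $\bar\pi=T^{-1}\sum_{k=1}^T\pi_k$ as $\eta\to0$. Over this horizon the true biases move by order $\eta^{1-\lambda/2}$, which tends to zero.

## IV. Posterior Analysis under General Motion

### A. Explanations and Their Information

Let $\mathcal E$ be the closed $1/2$-neighborhood of $b_0-\mathcal B$. A trajectory of (1) and (3) is *noise-free* if $d=0$. A state $x$ at time $k$ *fits within $\rho$* on the window $(k,k+L]$ if its noise-free trajectory has $|H_j|\le\rho$ there. An *explanation* is a noise-free trajectory with $\tilde b\in\mathcal E$ and $H_k=0$ for all $k$. Explanations are the nonlinear counterpart of unobservable directions.

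Let $A$ be the Jacobian of $(H_{k+1},\dots,H_{k+L})$ with respect to $(\eta d_k,\dots,\eta d_{k+L-1})$ along the noise-free trajectory from $x$. Define the *information*

$$
\mathcal I_{k,L}(x)=\tfrac12\log\det(I+AA^T). \tag{5}
$$

It does not depend on $\eta$. It is half the summed log-determinant of the normalized innovation covariances of a Kalman filter run along that trajectory from zero covariance.

Let $x^\circ$ be an explanation, with bias error $\tilde b^\circ$. A continuous function $U$ on $\mathcal E$ is an *excess rate over $x^\circ$* if, for every $\varepsilon>0$, there are $\rho>0$ and $L_0$ such that

$$
\mathcal I_{k,L}(x)\ge\mathcal I_{k,L}(x^\circ_k)+\big(U(\tilde b)-\varepsilon\big)L \tag{6}
$$

whenever $k\ge0$, $L\ge L_0$, $\tilde b\in\mathcal E$ and $x$ fits within $\rho$ on $(k,k+L]$. This condition is deterministic and involves only linearized covariances.

### B. The Selection Principle

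**Theorem 1.** *Consider any motion, an explanation $x^\circ$, and an excess rate $U$ over it. Let $\theta>0$.*

*(a) In setting (C), if $x^\circ_0$ lies in the support of the prior, then $\{U\ge\theta\}$ is rejected, with $c=\theta/2$. Moreover, there is $c_1>0$ such that the same bound holds when the data come from any other motion whose $(u_k,p_k,C_k)$ stay within $c_1\eta/\log(1/\eta)$ of the given ones.*

*(b) In setting (R), suppose that $x^\circ$ differs from the truth only in the accelerometer biases, and that $b_0-\tilde b^\circ$ is interior to $\mathcal B$. Then $\mathbb P(\bar\pi(U)\le\theta)\to1$ as $\eta\to0$.*

The proof is in Appendices A–C. In part (a), the noise level is fixed and time tends to infinity. Attitude errors may become large, so no single linearization describes the filter.

*Interpretation.* Consider a scalar measurement $y=\gamma u+m$, with true input $u=0$ and reading $\bar u=n$. The filter's model predicts $y\sim N(\gamma n,1+\gamma^2)$. Its normalized innovation is standard Gaussian for every $\gamma$, so every $\gamma$ passes an innovation test. Yet the expected log-likelihood is a constant minus $\frac12\log(1+\gamma^2)$, and the posterior moves to $\gamma=0$. Theorem 1 says that the determinant (5) plays this role in the full nonlinear system.

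## V. Inconsistency under Special Motions

### A. Planar Motion

Let $e_1,e_2,e_3$ be the coordinate axes, with $e_3$ vertical, and let $g>0$ be the gravitational acceleration. A motion is *planar* if both IMUs move in one horizontal plane with bounded speed. Precisely,

$$
\omega_{i,k}\parallel e_3,\qquad C_ke_3=e_3,\qquad p_k,v_k\perp e_3,\qquad a_{i,k}\cdot e_3=g,
$$

and the partial sums of $R_{2,k}a_{2,k}-ge_3$ are bounded, where $R_{2,k}=C_0Q_{2,0}\cdots Q_{2,k-1}$.

Every planar motion has a line of noise-free trajectories that fit exactly:

$$
x^\gamma_k=(p_k,v_k,C_k,\tilde b^\gamma),\qquad \tilde b^\gamma=\big(0,\,0,\,(\gamma-g)e_3,\,(\gamma-g)e_3\big).
$$

This is the vertical part of the composite accelerometer bias $\mathbf b_{a+}$ of [1]. The parameter $\gamma$ is the gravity that the agents feel under the hypothesis. The truth is $\gamma=g$, and free fall is $\gamma=0$.

**Proposition 1.** *For every planar motion there is $\kappa>0$ such that, for all $k\ge0$, $s\ge8$ and $|\gamma|\ge|\gamma'|$,*

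$$
\mathcal I_{k,s}(x_k^\gamma)-\mathcal I_{k,s}(x_k^{\gamma'})\ge\frac s2\log\frac{1+\kappa\gamma^2}{1+\kappa\gamma'^2}.
$$

A *limit motion* is a termwise limit of time shifts of the motion. A planar motion is *rich* if every explanation of every limit motion has the form $x^\gamma$. Richness is typical in the following sense.

**Proposition 2.** *There is an integer $N_0$ with the following property. From any planar state, almost every choice of $N_0$ planar input samples gives a segment such that every planar motion repeating it with bounded gaps is rich.*

**Theorem 2.** *Consider any planar motion, with* **dp** *alone or with* **dp** *and* **dq**.

*(a) In setting (C), if the prior has a positive continuous density near the truth, then $\{|\tilde b|\le\rho_0\}$ is rejected for some $\rho_0>0$. In setting (R), there are $\rho_0,c>0$ such that*

$$
\mathbb P\big(\bar\pi\{|\tilde b|>\rho_0\}\ge c\big)\to1.
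$$

*(b) Suppose that the motion is rich and that the free-fall bias $b_0-\tilde b^0$ is interior to $\mathcal B$. Let $\delta>0$. In setting (C), if $x^0_0$ lies in the support of the prior, then $\{|\tilde b-\tilde b^0|\ge\delta\}$ is rejected. In setting (R), its $\bar\pi$-probability tends to zero in probability.*

Proposition 1 and Theorem 2 are proved in Appendix D, and Proposition 2 in Appendix E.

*Interpretation.* The radius $\rho_0$ does not shrink with the noise. With constant biases, the exact filter becomes certain that the true biases are wrong, for any distance between the agents and any ratios between the sensor noises. In part (b), it concludes that both accelerometers have an additional bias of about $1\,g$. In setting (R), this happens even if the filter starts at the true state, over a period in which the real biases hardly move.

### B. Agents at Rest and Nearby Observable Motions

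Now let both agents be at rest, so $\omega_i=0$, $v=0$, $a_1=Ca_2$ and $|a_1|=g$. The offset $p$ may point in any direction. These are Cells I-A, I-D and I-K in [1]. Let $x^\circ$ be the free-fall hypothesis, with the true $(p,v,C)$ and with $\tilde b^\circ=(0,0,-a_1,-a_2)$. Write $F=a_2+\tilde b_{a2}$ for the specific force that a hypothesis attributes to the target.

**Theorem 3.** *Consider agents at rest in setting (C), with* **dp** *alone and with $x_0^\circ$ in the support of the prior.*

*(a) For every $\delta>0$ there is $p_{\max}>0$ such that $\{|F|\ge\delta\}$ is rejected if $|p|\le p_{\max}$.*

*(b) The same bound holds under every motion within $c_1\eta/\log(1/\eta)$ of this rest state. These include periodic motions whose only explanation is the truth.*

*(c) Suppose that $C'_0$, $b'_{g2}$, $b'_{a2}$ and the vector of remaining coordinates are independent under the prior. Suppose that $C'_0$ is uniform, that the law of $b'_{g2}$ is rotation invariant about the true value, and that $b'_{a2}$ has a positive continuous density near its free-fall value. Then for every $\varepsilon>0$, if $|p|$ and then $\eta$ are small enough,*

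$$
\limsup_{T\to\infty}\big\|\mathbb E\,\pi_T(C'\in\cdot\,)-\mathrm{Uniform}(SO(3))\big\|_{TV}\le\varepsilon.
$$

The proof is in Appendix F.

*Interpretation.* Part (b) shows that observability does not imply consistency of the exact filter, even for a persistent motion. Part (c) concerns the pose itself. Averaging the two accelerometers gives the relative roll and pitch to order $(|b_{a1}|+|b_{a2}|)/g$. A draw from the exact posterior is eventually almost uniformly distributed.

## VI. Numerical Example

The following calculation indicates the time scale. It is not used in the proofs. For coincident agents at rest with constant biases and **dp** alone, the continuous-time analogue of (5) grows, per horizontal axis, at the rate

$$
V(\gamma)=\frac1{4\pi}\int_{\mathbb R}\log\Big(1+\frac{2s_a^2\nu^2+2\gamma^2s_g^2}{s_p^2\nu^6}\Big)\,\mathrm d\nu,
$$

where $s_g,s_a,s_p$ are the noise densities. Direct integration gives

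$$
V(0)=\Big(\frac{s_a}{\sqrt2\,s_p}\Big)^{1/2},\qquad V(g)\ge\Big(\frac{\sqrt2\,g\,s_g}{s_p}\Big)^{1/3}.
$$

In SI units, take $s_g=2\times10^{-4}$, $s_a=10^{-3}$ and $s_p=10^{-3}$ (5 mm at 25 Hz). Over both axes, free fall gains at least $1.1$ units of log-likelihood per second. This outweighs independent Gaussian accelerometer bias priors in about six minutes if their standard deviation is $0.5\ \mathrm{m/s^2}$, and in about 2.4 hours if it is $0.1\ \mathrm{m/s^2}$.

## VII. Conclusions

At small noise, the exact filter of the standard Dual-IMU model prefers explanations of low information. Under coplanar motion this preference moves it away from the true biases. Under rich coplanar motion it leads to free fall, if that hypothesis is allowed. A more accurate computation of the same posterior therefore cannot restore consistency.

We have not made the noise threshold explicit. The theorems concern the exact posterior and make no claim about the EKF or least-squares smoothers. In regression, attenuation is removed by learning the distribution of the true regressors [13]. Whether a learned motion prior, as in [10], does the same here remains open.

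## VIII. Appendix

Throughout, $K$ and $c$ denote large and small positive constants that may change from line to line. They do not depend on $\eta$, or on the position or length of a window.

### Appendix A: Sensitivity and Additivity

On a window starting at time $k$, put $R_{1,0}=I$, $R_{2,0}=C'_k$ and $R_{i,j+1}=R_{i,j}\exp[\omega'_{i,k+j}]_\times$. Let $r_j=R_{1,j}p'_{k+j}$ and $f_{i,j}=R_{i,j}a'_{i,k+j}$. Then (1) becomes

$$
r_0=p'_k,\quad r_1=p'_k+v'_k,\quad r_{j+2}-2r_{j+1}+r_j=f_{2,j}-f_{1,j},\quad C'_{k+j}=R_{1,j}^TR_{2,j}. \tag{7}
$$

We use three consequences.

**(P1)** On a window of length $s$, with bounded initial state and bounded inputs $u'$, the states and residuals are at most $Ks^K$. So are their first two derivatives in $(x,\eta d)$.

Indeed, (7) expresses them through polynomially many products of at most $Ks$ rotation matrices, and each derivative multiplies the number of terms by a polynomial in $s$. This remains true if $C'_k$ ranges over a bounded set of matrices.

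**(P2)** If $\tilde b\in\mathcal E$, $\eta|d|\le1$ and $|p'_k|+|v'_k|\ge K$, then $|H_{k+1}|+|H_{k+2}|\ge3$.

This holds because $|p'_{k+1}|=|p'_k+v'_k|$ and $|p'_{k+2}|=|p'_k+2v'_k|+O(1)$. In particular, trajectories that fit within $1$ stay in a fixed bounded set.

**(P3)** Call $(p',v',C')$ the *driven coordinates* if $W=0$, and call all 21 coordinates driven otherwise. Along an explanation, the Jacobian $\Gamma$ of the final driven coordinates with respect to $\eta d$ has a right inverse of norm at most $K$, provided $s\ge2$.

To see this, use the reference accelerometer noise in the last two steps to set $p'$ and $v'$. Use the target gyroscope noise in the last step to set $C'$. If $W\ne0$, use the last $d^w$ to set $\tilde b$. The resulting matrix is block triangular and bounded, with uniformly invertible diagonal blocks.

Next we linearize (7). Perturb $R_{i,j}$ to $\exp[\psi_{i,j}]_\times R_{i,j}$, and let $J(\omega)=\int_0^1\exp[t\omega]_\times\,\mathrm dt$, which is uniformly invertible for $|\omega|\le3$. With $\delta u_j=Sd^n_j+W\sum_{l<j}d^w_l$, we obtain

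$$
\begin{aligned}
\psi_{i,j+1}&=\psi_{i,j}+R_{i,j}J(\omega'_{i,k+j})\,\delta\omega_{i,j},\\
\delta r_{j+2}-2\delta r_{j+1}+\delta r_j&=\psi_{2,j}\times f_{2,j}-\psi_{1,j}\times f_{1,j}+R_{2,j}\delta a_{2,j}-R_{1,j}\delta a_{1,j},
\end{aligned}\tag{8}
$$

with $\psi_{i,0}=\delta r_0=\delta r_1=0$. Up to orthogonal maps and components that vanish, the linearized residuals are

$$
(\delta r_j-\psi_{1,j}\times r_j)/\sigma_p\quad\text{and, with }\mathbf{dq},\quad\sqrt2\,(\psi_{2,j}-\psi_{1,j})/\sigma_q. \tag{9}
$$

For a Gaussian vector, write $\operatorname{ld}(z)=\frac12\log\det\operatorname{Cov}z$, and use the same notation for conditional covariances. If $d$ is standard Gaussian and $z$ consists of the residuals (9) plus standard white noise, then $\mathcal I=\operatorname{ld}(z)$.

**Lemma 1.** *Let a noise-free trajectory stay in a fixed bounded set. Cut a window into $n$ pieces of length at most $s$, with informations $\mathcal I_0,\dots,\mathcal I_{n-1}$. Then the information $\mathcal I$ of the window satisfies*

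$$
0\le\mathcal I-\sum_j\mathcal I_j\le Kn\log(2s).
$$

*In particular, a window of length $L$ has $\mathcal I\le KL$.*

*Proof.* Write the linearized model piece by piece as

$$
\chi_{j+1}=\Phi_j\chi_j+\Gamma_jd_j,\qquad z_j=O_j\chi_j+A_jd_j+m_j,\qquad\chi_0=0.
$$

Conditioning reduces covariance, so $\operatorname{ld}(z_j\mid z_{<j})\ge\operatorname{ld}(z_j\mid z_{<j},\chi_j)=\mathcal I_j$. Summing gives the lower bound.

For the upper bound, let $\hat\chi_j=\chi_j+\nu_j$ with independent standard Gaussians $\nu_j$. Since $\operatorname{Cov}(\hat\chi\mid z)\succeq I$, we have $\operatorname{ld}(z)\le\operatorname{ld}(z,\hat\chi)$. Make the unit-determinant change of variables to $\hat\chi_0=\nu_0$ and

$$
z_j-O_j\hat\chi_j=A_jd_j+m_j-O_j\nu_j,\qquad \hat\chi_{j+1}-\Phi_j\hat\chi_j=\Gamma_jd_j+\nu_{j+1}-\Phi_j\nu_j.
$$

The state has dimension 21, and by (P1) these matrices have norm at most $Ks^K$. So the first vector has $\operatorname{ld}\le\mathcal I_j+K\log(2s)$, and the second has $\operatorname{ld}\le K\log(2s)$. Subadditivity of $\operatorname{ld}$ gives the upper bound. The last claim is the case $s=1$. ∎

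### Appendix B: The Likelihood of One Block

Fix $\varepsilon\in(0,1)$ and put $L=\lceil\log^2(1/\eta)\rceil$. In this appendix and the next, constants may depend on $\varepsilon$. Write $\mathsf P$ for any quantity at most $KL^K$. This choice of $L$ gives both $\eta^c\mathsf P\to0$ and $\log(1/\eta)=o(L)$. Extend $U$ to a bounded, uniformly continuous function on $\mathbb R^{12}$.

On the block $(k,k+L]$, stack the true noise as $\zeta=(\xi,m)$ and the residuals as $G(x,\eta d)$. Define

$$
\mathcal Tf(x)=\int f(x_{k+L})\,\varphi(\xi-d)\,\varphi\big(m-G(x,\eta d)/\eta\big)\,\mathrm dd,
\qquad
\beta=\frac{qL}2(1+\log2\pi)+\mathcal I_{k,L}(x^\circ_k).
$$

Lemma 1 gives $\beta\le KL$. Let $\mathcal N_k$ be the set of states whose driven coordinates are within $\eta^{3/2}$ of those of $x^\circ_k$, and whose remaining coordinates, if any, are also within $\eta^{3/2}$. Rotations are compared in exponential coordinates.

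**Lemma 2.** *For small $\eta$ and every $k$, there is an event $\mathcal G$, determined by $\zeta$, with $\mathbb P(\mathcal G^c)\le\exp(-cL)$ and the following property. With*

$$
\Lambda=\varepsilon L+\mathbf 1_{\mathcal G^c}\big(KL\log(1/\eta)+|\zeta|^2\big),
$$

*we have*

$$
\mathcal T[\exp(LU)](x)\le\exp(-\beta+\Lambda)\quad\text{whenever }\tilde b\in\mathcal E, \tag{10}
$$

$$
\mathcal T[\mathbf 1_{\mathcal N_{k+L}}](x)\ge\exp(-\beta-\Lambda)\quad\text{whenever }x\in\mathcal N_k. \tag{11}
$$

*The bound (11) holds even if the integral is restricted to $|d|\le2L$.*

*Proof.* The event $\mathcal G$ consists of three conditions. The first is $|\zeta|\le L/2$. Since $\zeta$ has dimension at most $36L$, it fails with probability at most $\exp(-cL^2)$.

*Upper bound.* Assume $|\zeta|\le L/2$. The region $|d|>L$ contributes at most $\exp(-cL^2)$, which is negligible. If $|G(x,0)|>\eta^{1/2}$, then (P1) and (P2) give $|G(x,\eta d)|/\eta\ge L$ for all $|d|\le L$, and the whole integral is negligible.

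Otherwise $x$ lies in a fixed bounded set and fits within $\eta^{1/2}$. Put $\mu=G(x,0)/\eta$, so that $|\mu|\le\eta^{-1/2}$. For $|d|\le L$, (P1) gives

$$
G(x,\eta d)/\eta=\mu+Ad+O(\eta\mathsf P).
$$

Dropping the remainder changes the Gaussian exponent by $O(\eta^{1/2}\mathsf P)$. Also, $U$ changes by $o(1)$ during the block. The remaining integral is at most

$$
\int\varphi(\xi-d)\,\varphi(m-\mu-Ad)\,\mathrm dd=(2\pi)^{-qL/2}\exp\big(-\mathcal I_{k,L}(x)-\tfrac12\Omega(x)\big),
$$

where

$$
\Omega(x)=\big|(I+AA^T)^{-1/2}(m-A\xi-\mu)\big|^2.
$$

For fixed $x$, this is a noncentral chi-square variable with $qL$ degrees of freedom. It stochastically dominates the central one, so $\mathbb P(\Omega(x)<(q-\varepsilon/2)L)\le\exp(-cL)$.

By (P1), $\Omega$ has Lipschitz constant $\eta^{-2}\mathsf P$ on the bounded set. An $\eta^3$-net of this set has at most $\eta^{-K}=\exp(o(L))$ points. The second condition in $\mathcal G$ is that $\Omega\ge(q-\varepsilon/2)L$ on the net. Then $\Omega\ge(q-\varepsilon/2)L-1$ on the whole set. Combining this with (6), applied with $\varepsilon/4$, proves (10) on $\mathcal G$. Off $\mathcal G$, it follows from $\mathcal T1\le1$.

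*Lower bound.* Evaluate $A$ and $\Gamma$ at $x^\circ_k$, and let $n_d\le21$ be the number of driven coordinates. Put $V=\ker\Gamma$ and split $d=d_V+d_\perp$ orthogonally. If $x\in\mathcal N_k$ has deviation $\chi$ from $x_k^\circ$ and $|d|\le2L$, then the final deviation of the driven coordinates is

$$
\Phi\chi+\eta\Gamma d+O(\eta^2\mathsf P),
$$

where $\Phi$ is their Jacobian in $\chi$. By (P3), there is $d_*\in V^\perp$ with $\Phi\chi+\eta\Gamma d_*=0$ and $|d_*|\le\eta^{1/2}\mathsf P$.

Restrict the integral to $|d_\perp-d_*|\le\eta$ and $|d_V|\le L$. The final state then lies in $\mathcal N_{k+L}$, because the driven coordinates deviate by $O(\eta^2\mathsf P)$ and the others do not change. Moreover, $G/\eta=Ad_V+O(\eta^{1/2}\mathsf P)$. With $M=\binom IA$ and $|\zeta|\le L/2$, the integrand is at least $\frac12\varphi(\zeta-Md_V)$. Now

$$
\int_V\varphi(\zeta-Md_V)\,\mathrm dd_V=(2\pi)^{-(qL+n_d)/2}\det(M^TM|_V)^{-1/2}\exp\big(-\tfrac12\operatorname{dist}(\zeta,MV)^2\big).
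$$

We bound the factors in turn.

- Since $M^TM\succeq I$, eigenvalue interlacing gives $\det(M^TM|_V)\le\det M^TM=\exp(2\mathcal I_{k,L}(x_k^\circ))$.
- The squared distance is chi-square with $qL+n_d$ degrees of freedom. The third condition in $\mathcal G$ is that it is at most $(q+\varepsilon)L$.
- After normalization, the integrand is a Gaussian density on $V$, with mean of norm at most $L/2$ and covariance at most $I$. So at least half its mass lies in $|d_V|\le L$.
- The range of $d_\perp$ has volume $c\eta^{n_d}=\exp(-o(L))$.

These facts prove (11) on $\mathcal G$. Off $\mathcal G$, restrict further to $|d_V|\le\eta$. This region has volume at least $\exp(-KL\log(1/\eta))$, and the integrand is at least $\exp(-KL-|\zeta|^2)$ on it. ∎

Consecutive blocks have independent remainders $\Lambda_j$. Take $t=c'/\log(1/\eta)$ with $c'$ small. By Cauchy–Schwarz,

$$
\mathbb E\exp\big(t(\Lambda_j-\varepsilon L)\big)\le1+\exp(c'KL-cL/2)\,(1-4t)^{-9L}\le2.
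$$

Since $tL\to\infty$, Markov's inequality gives, for small $\eta$ and all $n$,

$$
\mathbb P\Big(\sum_{j<n}\Lambda_j>2\varepsilon nL\Big)\le\exp(-n). \tag{12}
$$

### Appendix C: Proof of Theorem 1

*1) Constant biases.* Here $\tilde b$ is constant along each path, and the indicators in (4) equal one. Let $n=\lfloor T/L\rfloor$. Each step of (4) has total weight at most one, so iterating (10) and (11) gives

$$
Z_T\{U\ge\theta\}\le Z_{nL}\{U\ge\theta\}\le\exp\Big(-\theta nL+\sum_{j<n}(\Lambda_j-\beta_j)\Big),
$$

$$
Z_T(1)\ge Z_{(n+1)L}(1)\ge\pi_0(\mathcal N_0)\exp\Big(-\sum_{j\le n}(\Lambda_j+\beta_j)\Big).
$$

The support assumption gives $\pi_0(\mathcal N_0)>0$. By (12), except with probability $\exp(-T/L)$,

$$
\pi_T\{U\ge\theta\}\le\pi_0(\mathcal N_0)^{-1}\exp\big(KL-\theta nL+4\varepsilon(n+1)L\big).
$$

Take $\varepsilon\le\theta/10$. For large $T$, the right side is at most $\exp(-\theta T/2)$. The Borel–Cantelli lemma proves rejection.

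Now let the data come from a motion within distance $\tau$ of the given one. This shifts the mean of the Gaussian data up to time $T$, and the likelihood ratio has second moment at most $\exp(K\tau^2T/\eta^2)$. The event $\pi_T\{U\ge\theta\}>\exp(-\theta T/2)$ is determined by these data. By Cauchy–Schwarz, for large $T$ its new probability is at most

$$
\exp\Big(-\frac T{2L}+\frac{K\tau^2T}{2\eta^2}\Big).
$$

This is summable if $\tau\le c_1\eta/\log(1/\eta)$, which proves (a).

*2) Random-walk biases.* With probability tending to one,

$$
\max_{k\le2T}|b_k-b_0|\le\eta^{(2-\lambda)/4},\qquad\sum_{k\le2/\eta}(|\xi_k|^2+|m_k|^2)\le K/\eta.
$$

We work on this event. All admissible bias errors then lie in $\mathcal E$. All errors within $o(1)$ of the segment $[0,\tilde b^\circ]$ are admissible, including those on the paths used in (11).

Let $T_0$ be an integer in $[1/\eta,1/\eta+L)$. The assumption on $x^\circ$ implies $C_k\tilde b^\circ_{a2}=\tilde b^\circ_{a1}$ for all $k$. Hence the ramp $\tilde b_k=(k/T_0)\tilde b^\circ$ leaves $(p,v,C)$ equal to the truth. It is produced by the bounded sequence

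$$
d_k=\big(0,\;W^{-1}\tilde b^\circ/(\eta T_0)\big).
$$

By (P1), if the initial state and $d$ are within $\eta^K$ of these values, the path stays within $\eta^2$ of the ramp. The prior mass times the volume of this set is at least $\exp(-KT_0\log(1/\eta))$. On it, the integrand of (4) is at least $\exp(-KT_0)$. Since $\lambda>1$,

$$
Z_{T_0}(\mathcal N_{T_0})\ge\exp(-o(T)). \tag{13}
$$

Put $k_j=T_0+jL$ and $n=\lfloor T/L\rfloor$. Jensen's inequality and (10) give

$$
L\,\pi_{k_{j+1}}(U)\le\log\pi_{k_{j+1}}(\exp LU)\le\Lambda_j-\beta_j+\log Z_{k_j}(1)-\log Z_{k_{j+1}}(1).
$$

Sum over $j<n$. Use $Z_{k_0}(1)\le1$, and bound $Z_{k_n}(1)$ below by (11) and (13). By (12), except with probability $\exp(-n)$,

$$
L\sum_{j=1}^n\pi_{k_j}(U)\le2\sum_{j<n}\Lambda_j+o(T)\le5\varepsilon T.
$$

Average over the $L$ choices of $T_0$. The total failure probability $L\exp(-n)$ tends to zero, and the times covered differ from $\{1,\dots,T\}$ in $o(T)$ places. Since $U$ is bounded, $\bar\pi(U)\le6\varepsilon$. Taking $\varepsilon\le\theta/6$ proves (b). ∎

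### Appendix D: Proofs for Planar Motion

*1) Proof of Proposition 1.* Along $x^\gamma$, the matrices $R_{i,j}$ and $J$ preserve the horizontal and vertical subspaces. Also, $r_j$ is horizontal and $f_{i,j}=f^h_{i,j}+\gamma e_3$, with $f^h_{i,j}$ horizontal. Split $\psi=\psi^h+\psi^v$ in the same way. Then $\psi\times f$ has horizontal part $\psi^v\times f^h+\gamma\,\psi^h\times e_3$ and vertical part $\psi^h\times f^h$.

Divide the noisy outputs into two groups. Let $z^{(1)}$ contain the horizontal positions and, with **dq**, the yaw components. Let $z^{(2)}$ contain the rest. By (8) and (9),

$$
z^{(1)}=\nu+\gamma t.
$$

Here $t$ is the double sum of $(\psi_2^h-\psi_1^h)\times e_3/\sigma_p$, with zero yaw components. The vector $\nu$ depends only on the vertical gyroscope noise, the horizontal accelerometer noise, the corresponding bias walks, and the measurement noise of the first group. The pair $(t,z^{(2)})$ depends only on the remaining noise. By isotropy, $\nu$ is independent of $(t,z^{(2)})$. None of these three vectors depends on $\gamma$. Therefore

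$$
\mathcal I_{k,s}(x_k^\gamma)=\operatorname{ld}(z^{(2)})+\tfrac12\log\det(N+\gamma^2M),\qquad N=\operatorname{Cov}\nu,\quad M=\operatorname{Cov}(t\mid z^{(2)}). \tag{14}
$$

We show that $N^{-1}M$ has at least $s$ eigenvalues bounded away from zero. Let $D$ and $B$ be the Jacobians of $t$ and $z^{(2)}$ with respect to the $2s$ horizontal white-noise components of the target gyroscope. Conditioning also on all other IMU noise gives

$$
M\succeq D(I+B^TB)^{-1}D^T.
$$

The map $D$ is a triple summation, composed with uniformly invertible blocks. Its first $2s-4$ inputs are recovered from third differences of its output by a bounded map. Hence $|D^Ty|\ge c|y|$ on a subspace of dimension $2s-4$.

Both $N$ and $I+B^TB$ dominate the identity. By (14) and Lemma 1, their log-determinants are at most $2\mathcal I_{k,s}(x_k^0)\le Ks$. So each has at most $s/4$ eigenvalues above $K_1=\exp(4K)$. Require $y$ to be orthogonal to the corresponding eigenvectors of $N$, and $D^Ty$ to those of $I+B^TB$. This leaves a subspace of dimension at least $2s-4-s/2\ge s$, on which

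$$
y^TMy\ge(c^2/K_1)|y|^2\ge(c^2/K_1^2)\,y^TNy.
$$

By the min–max principle, $N^{-1}M$ has $s$ eigenvalues at least $\kappa=c^2/K_1^2$. For $|\gamma|\ge|\gamma'|$, the function $\ell\mapsto\log\frac{1+\ell\gamma^2}{1+\ell\gamma'^2}$ is nonnegative and nondecreasing on $\ell\ge0$. Summing it over the eigenvalues in (14) proves the proposition. ∎

*2) Proof of Theorem 2(a).* Limit motions are planar, with the same bounds. We first show that any explanation of a planar motion with $\tilde b=0$ has the same information as the truth.

Such an explanation has the true $R_{1,j}$ and $r_j$, and its target attitude is $ER_{2,j}$ for a constant rotation $E$. By (7), $Ef_{2,j}=f_{2,j}$ for all $j$, where $f_{2,j}$ is the true force. Bounded speed implies that the average of $f_{2,j}$ tends to $ge_3$, so $Ee_3=e_3$. Thus $E$ commutes with $R_{2,j}$ and $J(\omega_{2,j})$. It is absorbed by the isotropic noise in (8), and the information is unchanged.

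Next we claim that for every $\varepsilon>0$ there is $\rho>0$ such that, for large $L$,

$$
\mathcal I_{k,L}(x)\ge\mathcal I_{k,L}(x^g_k)-\varepsilon L \tag{15}
$$

whenever $|\tilde b|\le\rho$ and $x$ fits within $\rho$ on $(k,k+L]$.

Cut the window into pieces of length between $s$ and $2s$. Call a piece *interior* if it is not the first and starts at least $s'$ steps before the end. For fixed $s$, small $\rho$ and large $s'$, the informations of the two trajectories differ by at most $1$ on each interior piece. If not, take counterexamples with $\rho\to0$ and $s'\to\infty$, shift each piece to time zero, and pass to a convergent subsequence. The limit is an explanation of a limit motion, with $\tilde b=0$ and with information different from that of the truth. This contradicts the preceding paragraph.

Applying Lemma 1 to both trajectories now gives

$$
\mathcal I_{k,L}(x)\ge\mathcal I_{k,L}(x_k^g)-K(L/s)\log(4s)-K(s+s').
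$$

Choosing $s$ large, and then $L$ large, proves (15).

Choose $\gamma'\in(0,g)$ so close to $g$ that $b_0-\tilde b^{\gamma'}$ is interior to $\mathcal B$ and, in setting (C), $x_0^{\gamma'}$ lies in the support of the prior. Put

$$
c_0=\frac14\log\frac{1+\kappa g^2}{1+\kappa\gamma'^2},
$$

and take $\rho$ from (15) with $\varepsilon=c_0$. By Proposition 1, the states covered by (15) satisfy $\mathcal I_{k,L}(x)-\mathcal I_{k,L}(x_k^{\gamma'})\ge c_0L$. For all other states, this difference is at least $-KL$ by Lemma 1.

Let $U$ be continuous with values in $[-K,c_0]$, equal to $c_0$ for $|\tilde b|\le\rho/2$ and to $-K$ for $|\tilde b|\ge\rho$. It is an excess rate over $x^{\gamma'}$. Put $\rho_0=\rho/2$. Theorem 1(a) gives the claim in setting (C). In setting (R), Theorem 1(b) gives $\bar\pi(U)\le c_0/2$ with probability tending to one, and then

$$
\bar\pi\{|\tilde b|>\rho_0\}\ge\frac{c_0}{2(c_0+K)}.\qquad∎
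$$

*3) Proof of Theorem 2(b).* For $\tilde b\in\mathcal E$, put $\gamma=g+\tilde b_{a2}\cdot e_3$. Repeat the compactness argument without assuming that $\tilde b$ is small. By richness, every limit is the trajectory $x^\gamma$ of a limit motion. So the state at the start of each interior piece is arbitrarily close to $x^\gamma$ when $\rho$ is small and $s'$ is large. As before, for large $L$, every $x$ that fits within $\rho$ satisfies

$$
\mathcal I_{k,L}(x)\ge\mathcal I_{k,L}(x^\gamma_k)-\varepsilon L,\qquad|\tilde b-\tilde b^\gamma|\le\varepsilon.
$$

By Proposition 1,

$$
U(\tilde b)=\tfrac12\log(1+\kappa\gamma^2)+|\tilde b-\tilde b^\gamma|
$$

is an excess rate over $x^0$. It is nonnegative and vanishes only at $\tilde b^0$. It is therefore bounded below by a positive constant on the compact set $\{\tilde b\in\mathcal E:|\tilde b-\tilde b^0|\ge\delta\}$. Both claims follow from Theorem 1. ∎

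### Appendix E: An Identifying Maneuver and Proof of Proposition 2

Start at rest, with $C=I$, $a_1=a_2=ge_3$ and any offset $\bar p$. For an amplitude $0<\tau\le1$, perform the following steps, with a few samples of rest between movements.

1. Remain at rest for 12 samples.
2. For $w=e_1$ and then $w=e_2$, translate the reference so that $p=\bar p+\tau w$ at a single sample.
3. For $w=e_1$ and then $w=e_2$, add $\tau w,-2\tau w,\tau w$ to both specific forces at three consecutive samples.
4. Turn the target by the angle $\tau$ about $e_3$, and turn it back.

Suppose that a noise-free trajectory with $\tilde b\in\mathcal E$ fits this maneuver exactly. Put $\Theta_i=\exp[\tilde b_{gi}]_\times$, and write $p_k=\bar p+\hat p_k$ and $a_{i,k}=ge_3+\hat a_{i,k}$. During steps 1–3, equation (7) reads

$$
\Theta_1^2\hat p_{k+2}-2\Theta_1\hat p_{k+1}+\hat p_k-C'_k\hat a_{2,k}+\hat a_{1,k}
=C'_k(ge_3+\tilde b_{a2})-ge_3-\tilde b_{a1}-(\Theta_1-I)^2\bar p. \tag{16}
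$$

The matrix $C'_k$ evolves by the fixed linear map $C'\mapsto\Theta_1^TC'\Theta_2$ of $\mathbb R^9$. So the right side of (16) satisfies a monic linear recurrence of order 10. It vanishes at ten consecutive times in step 1, and hence throughout steps 1–3.

In step 2, we have $\hat a_2=0$ and $\hat a_{1,k}=-(\hat p_{k+2}-2\hat p_{k+1}+\hat p_k)$. At the sample before the displacement, (16) gives $\Theta_1w=w$. Thus $\Theta_1=I$.

In step 3, (16) gives $C'_kw=w=C'_k\Theta_2w$. Thus $\Theta_2=I$, and then $C'_k=I$. The gyroscope bias errors have norm less than $2\pi$, so they vanish. The right side of (16) now gives $\tilde b_{a1}=\tilde b_{a2}$.

In step 4, the relation $C_k\tilde b_{a2}=\tilde b_{a1}$ forces this common vector to be vertical. So the trajectory equals some $x^\gamma$ during the maneuver. Since (1) is invertible, it equals $x^\gamma$ at all times.

If we append a turn about $e_1$ and back, the common vector must vanish. Only the truth fits this *extended maneuver*.

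*Proof of Proposition 2.* We use a dimension count of the kind given by Sontag [18]. Planar inputs have six real components per sample, which we allow to be arbitrary in this argument. There is a fixed $N_1$ such that, from any planar state, some input sequence of length $N_1$ brings the pair to rest with $C=I$ and performs the maneuver.

Consider a hypothesis with $\tilde b\in\mathcal E$ that is not of the form $x^\gamma$. The input sequences of length $N_1$ that it fits exactly form a proper analytic subset of $\mathbb R^{6N_1}$. By invertibility, its noise-free trajectory never takes the form $x^\gamma$ later.

Now consider the pairs made of such an initial hypothesis and 22 consecutive input sequences that it fits exactly. They form a subanalytic set. Counting fiber dimensions, its dimension is at most

$$
21+22(6N_1-1)<22\cdot6N_1.
$$

Its projection to the inputs is therefore a null set. Take $N_0=22N_1$. If a segment outside this null set recurs with bounded gaps, then every limit motion contains it, and the motion is rich. ∎

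### Appendix F: Proof of Theorem 3

*1) Parts (a) and (b).* Apply second differences to the noisy position outputs (9) on a window of length $L$, taking earlier outputs to be zero. This map has determinant one. For any hypothesis, the resulting covariance is $\Sigma_0+\Sigma_1+\Sigma_2$. Here $\Sigma_0$ comes from the position and accelerometer noise, and $\Sigma_i$ comes from gyroscope $i$.

By isotropy, $\Sigma_0$ does not depend on the hypothesis:

$$
\Sigma_0=D_2D_2^T+\sigma^2\operatorname{diag}(0,I_3,\dots,I_3),
$$

where $D_2$ is the second-difference matrix and $\sigma>0$. The first block of $D_2^Ty$ is $y_1-2y_2+y_3$, so $cI\preceq\Sigma_0\preceq KI$.

The increments of $\psi_2$ are independent, with covariance at least $cI$. The difference operator has norm at most 2, so $(\psi_{2,1},\dots,\psi_{2,L-2})$ also has covariance at least $cI$. Since $|f_{2,j}|=|F|$, the matrix $\Sigma_2$ has $2(L-2)$ eigenvalues at least $c|F|^2$. Dropping $\Sigma_1$ gives, for every hypothesis with $\tilde b\in\mathcal E$,

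$$
\mathcal I_{k,L}(x)\ge\tfrac12\log\det\Sigma_0+(L-2)\log(1+c|F|^2).
$$

Along $x^\circ$, both forces vanish. So $\Sigma_2=0$, and $\Sigma_1$ is the covariance of the second differences of $\psi_1\times p/\sigma_p$. Hence

$$
\mathcal I_{k,L}(x_k^\circ)\le\tfrac12\log\det\Sigma_0+\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Sigma_1)\le\tfrac12\log\det\Sigma_0+K|p|^2L.
$$

These constants do not depend on $p$. Thus $U=\log(1+c|F|^2)-K|p|^2$ is an excess rate over $x^\circ$. For small $|p|$, it is bounded below by a positive constant on $\{|F|\ge\delta\}$. Theorem 1(a) proves (a) and the first statement of (b).

For the second statement, choose the axes of the two IMUs so that $C=I$ and $a_1=ge_3$, and repeat the extended maneuver of Appendix E periodically. This motion stays within $K\tau$ of rest, and $\tau$ may be arbitrarily small.

*2) Part (c).* Choose $\delta$ so that the prior density of $F$ varies by a factor at most $1+\varepsilon$ on the ball $|F|<\delta$. Let $\pi^*_T$ be the exact filter for the prior in which $F$ is instead uniform on this ball. The vector $F$ is constant along each path. So $\pi_T$, conditioned on $|F|<\delta$, has a density with respect to $\pi_T^*$ between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. By part (a) and bounded convergence,

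$$
\limsup_{T\to\infty}\mathbb E\,\|\pi_T-\pi^*_T\|_{TV}\le\varepsilon.
$$

At rest, the target's inputs in (3) are $\tilde b_{g2}$ and $F$, plus isotropic multiples of its components of $d$. Fix $O\in SO(3)$. Replace $C'$ by $C'O^T$, and multiply $F$, $\tilde b_{g2}$ and the target's components of $d$ and $\xi$ by $O$.

This substitution preserves the dynamics (1), the positions $p'_k$, the weights in (4), the modified prior and the law of the true noise. Hence $\mathbb E\,\pi^*_T(C'\in\cdot\,)$ is invariant under right multiplication by every rotation. It is therefore the uniform law on $SO(3)$, which proves (c). ∎
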